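\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uQ}{\underline{\mathcal{Q}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\Sel}{\mathcal{S}}

\begin{document}

\title[A short convergence proof for DDP with cut selection]{Dual Dynamic
Programming with cut selection: a short convergence proof without Lipschitz
estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Guigues' convergence theorem for Dual Dynamic
Programming with cut selection on convex nonlinear problems. Earlier proofs rely
on a Lipschitz constant common to all the cutting plane models. We replace the
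construction and the use of this constant by one midpoint inequality, obtained by
reflecting a trial point through an earlier one. No bound on the cuts is needed,
and a single induction gives both the convergence of the values and the optimality
of accumulation points. The proof also applies on polytopes under relatively
complete recourse, where the slopes of the cuts can be unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP) solves a multistage convex program one stage at a
time, replacing each cost-to-go function by a model, which is a maximum of affine
minorants called cuts. Its stochastic version is due to Pereira and Pinto
\cite{PP}. Cuts accumulate, so implementations keep only some of them. Rules for
doing so include the Territory algorithm \cite{PAA}, Level 1 \cite{MPF}, and
limited memory Level 1 \cite{G17}. Guigues \cite[Theorem 5.2]{G17} proved that DDP
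converges on convex nonlinear problems for a class of rules that do not let the
models decrease at the trial points. Stochastic linear problems with cut selection
are treated in \cite{GB}.

The convergence proofs we know for nonlinear problems depend on a bound on the
slopes of the models, or on a modulus of continuity, that is uniform over the
iterations. Girardeau, Lecl\`ere and Philpott \cite{GLP} prove such a bound and
use it to transfer accuracy from the model of iteration $k$ to that of iteration
$k-1$. The proof in \cite{G17} has the same plan. It takes the bound from
\cite[Lemma 3.2]{G16}, where it is proved by induction on stages and iterations.
It then makes the transfer by a two-sided $\varepsilon$-argument, and proves the
optimality of accumulation points in a further step. Guigues and Monteiro
\cite[Lemmas 2.3--2.5]{GM} give a compact form of the bound and of the transfer for
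models that increase pointwise, a property that cut selection destroys. Akian,
Chancelier and Tran \cite{ACT} apply the Arzel\`a--Ascoli theorem to monotone
equicontinuous models. Lipschitz constants also underlie the complexity analyses
\cite{Lan,FL,BGLM,Lec}, which give rates that we do not seek here.

Our contribution is a proof of \cite[Theorem 5.2]{G17} that needs neither the
bound nor the transfer step. If $M$ is a finite convex model lying below a function
$\Q$, then for all points $x$ and $x'$,
\begin{equation}\label{idea}
M(x)\ \ge\ 2M(x')-\Q(2x'-x).
\end{equation}
We take for $x$ the current trial point and for $x'$ an earlier one close to it.
The cut selection rule controls $M(x')$, and the last term involves only the fixed
function $\Q$. So continuity of $\Q$ takes the place of equicontinuity of the
models. We obtain all the conclusions of the theorem from fewer hypotheses. We also
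find that the lower bounds themselves converge, and not only their running maximum.

Inequality \eqref{idea} is classical for $M=\Q$: it is the usual way to bound a
convex function from below near a point where it is bounded from above \cite{RV}.
Comparing two trial points of a convergent subsequence goes back to Kelley
\cite{Kel}, and backward induction over the stages is the framework of
\cite{GLP,G16,G17}. What we have not found in earlier work on DDP is the use of
\eqref{idea} to dispense with all estimates on the cuts.

Section \ref{value} states the textbook facts that we use. Sections \ref{problem}
and \ref{algo} describe the problem and the algorithm. The theorem is proved in
Section \ref{nonlinear}. Section \ref{linear} is a complement, not needed for the
theorem, on the weaker assumptions available for linear constraints.

Our notation follows \cite{G17}:
\par - $\mathbb{B}_n$ is the closed Euclidean unit ball, and
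$X^\varepsilon=X+\varepsilon\mathbb{B}_n$ for $X\subset\R^n$.
\par - $\operatorname{dom}W=\{y: W(y)<+\infty\}$.
\par - Unless stated otherwise, continuity and subgradients refer to functions on
the whole of $\R^n$.

\section{The value function of a convex optimization problem}\label{value}

\begin{lemma}\label{basic}
Let $X\subset\R^n$ be nonempty, compact and convex, and let
$F:X\times\R^n\to\R\cup\{+\infty\}$ be convex and lower semicontinuous. Then the
infimum $W(y)=\inf_{x\in X}F(x,y)$ is attained and $W:\R^n\to\R\cup\{+\infty\}$ is
convex. At each interior point of $\operatorname{dom}W$, the function $W$ is
continuous and has a subgradient.
\end{lemma}

\begin{proof}
A lower semicontinuous function attains its infimum on a nonempty compact set, so
$W>-\infty$. Partial minimization preserves convexity \cite[Theorem 5.7]{Roc}. A
proper convex function is continuous and subdifferentiable in the interior of its
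domain \cite[Theorems 10.1 and 23.4]{Roc}.
\end{proof}

\section{Problem formulation}\label{problem}

Fix $T\ge2$ and $x_0\in\R^n$, and put $\X_0=\{x_0\}$. The problem is
\begin{equation}\label{pb}
\left\{
\begin{array}{l}
\displaystyle\inf_{x_1,\dots,x_T}\ \sum_{t=1}^T f_t(x_t,x_{t-1})\\[3mm]
x_t\in\X_t,\quad g_t(x_t,x_{t-1})\le0,\quad A_tx_t+B_tx_{t-1}=b_t,\qquad t=1,\dots,T.
\end{array}
\right.
\end{equation}
We call $x$ \emph{feasible from $y$} at stage $t$ if $x\in\X_t$, $g_t(x,y)\le0$ and
$A_tx+B_ty=b_t$. We assume:

\medskip
\noindent(H1) For $t=1,\dots,T$,
\begin{itemize}
\item[(a)] $\X_t$ is a nonempty compact convex subset of $\R^n$;
\item[(b)] $f_t:\R^n\times\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous;
\item[(c)] so is each component of $g_t$;
\item[(d)] for some $\varepsilon>0$ and all $y\in\X_{t-1}^\varepsilon$, the function
$f_t(\cdot,y)$ is finite on $\X_t$ and some $x$ is feasible from $y$.
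\end{itemize}
\medskip

Let $\varphi_t(x,y)=f_t(x,y)$ if $x$ is feasible from $y$, and
$\varphi_t(x,y)=+\infty$ otherwise. The feasible pairs form a closed convex set, so
$\varphi_t$ is convex and lower semicontinuous. Problem \eqref{pb} is the
minimization of $\sum_t\varphi_t(x_t,x_{t-1})$. Its optimal value is $\Q_1(x_0)$,
where $\Q_{T+1}\equiv0$ and
\begin{equation}\label{dp}
\Q_t(y)=\inf_{x\in\X_t}\ \varphi_t(x,y)+\Q_{t+1}(x),\qquad y\in\R^n,\quad t=1,\dots,T.
\end{equation}

\begin{lemma}\label{cont}
Under {\rm(H1)}, for $t=1,\dots,T+1$, the function $\Q_t$ is convex, and it is finite
and continuous at each point of $\X_{t-1}$.
\end{lemma}

\begin{proof}
This is clear for $T+1$. If it holds for $t+1$, then Lemma \ref{basic} applies to
\eqref{dp}, and (H1)-(d) gives $\X_{t-1}^\varepsilon\subset\operatorname{dom}\Q_t$.
\end{proof}

\noindent\textbf{Comments on the assumptions.} Conditions (a)--(d) are those of
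\cite{G17}. That paper adds a Slater-type condition (e), in order to compute
subgradients from multipliers. We allow any subgradient, however it is computed, and
do not need (e).

\section{Algorithm}\label{algo}

\subsection{The DDP iteration}

The models start from $\Q_t^0=\Cut_t^0\equiv-\infty$ for $t=2,\dots,T$. For all $k$
we set $\Q_{T+1}^k\equiv0$, $\theta_{T+1}^k=0$ and $x_0^k=x_0$. Iteration $k\ge1$
goes through the stages $t=1,\dots,T$ and produces a trajectory
$x^k=(x_1^k,\dots,x_T^k)$. At stage $t$, let
\[
\uQ_t^k(y)=\inf\big\{f_t(x,y)+\Q_{t+1}^{k-1}(x):\ x\text{ feasible from }y\big\},
\qquad y\in\R^n .
\]
The trial point $x_t^k$ is a minimizer for $y=x_{t-1}^k$, so that
\begin{equation}\label{theta}
\theta_t^k:=\uQ_t^k(x_{t-1}^k)=\varphi_t(x_t^k,x_{t-1}^k)+\Q_{t+1}^{k-1}(x_t^k).
\end{equation}
If $t\ge2$, the algorithm picks $\beta_t^k\in\partial\uQ_t^k(x_{t-1}^k)$ and a
nonempty set $\Sel_t^k\subset\{0,\dots,k\}$. The new cut and the new model are
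\[
\Cut_t^k(y)=\theta_t^k+\langle\beta_t^k,y-x_{t-1}^k\rangle,
\qquad \Q_t^k=\max_{\ell\in\Sel_t^k}\Cut_t^\ell .
\]
When $\Q_{t+1}^{k-1}\equiv-\infty$, as happens in the first iterations, $x_t^k$ is any
feasible point, $\theta_t^k=-\infty$ and $\Cut_t^k\equiv-\infty$. Otherwise
$\Q_{t+1}^{k-1}$ is a maximum of finitely many affine functions, and $x_t^k$ and
$\beta_t^k$ exist by Lemma \ref{basic} and (H1)-(d).

However the sets $\Sel_t^k$ are chosen, we have
\begin{equation}\label{valid}
\uQ_t^k\le\Q_t\quad\text{and}\quad\Q_{t+1}^k\le\Q_{t+1}\quad\text{on }\R^n,
\qquad t=1,\dots,T .
\end{equation}
This follows by induction on $k$: if the cuts of all earlier iterations are
minorants, then $\Q_{t+1}^{k-1}\le\Q_{t+1}$, hence $\uQ_t^k\le\Q_t$, and the new cut
$\Cut_t^k\le\uQ_t^k$ is a minorant too.

\subsection{Cut selection methods}

We only ask that the models keep the height that each cut had at its own trial point:

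\medskip
\noindent(H2$'$) \quad $\Q_t^k(x_{t-1}^j)\ge\theta_t^j$ \ for $1\le j\le k$ and
$t=2,\dots,T+1$.
\medskip

\noindent For $t=T+1$ this reads $0\ge0$. Assumption (H2) of \cite{G17} requires, for
$t=2,\dots,T$, $1\le k_1\le k_2$ and $1\le j\le k_2$, that
\[
\Q_t^{k_1}(x_{t-1}^{k_1})\ge\theta_t^{k_1}\qquad\text{and}\qquad
\Q_t^{k_2}(x_{t-1}^j)\ge\Q_t^{k_1}(x_{t-1}^j).
\]
Taking $k_1=j$ and $k_2=k$ shows that (H2) implies (H2$'$).

The usual rules can also be checked directly. Level 1 and its limited memory variant
keep, for each $j\le k$, a cut that is highest at $x_{t-1}^j$ among
$\Cut_t^1,\dots,\Cut_t^k$, which gives (H2$'$). The Territory algorithm does the same
among the cuts indexed by $\Sel_t^{k-1}\cup\{k\}$, which gives (H2$'$) by induction
on $k$.

\section{Convergence analysis for nonlinear problems}\label{nonlinear}

The following statement contains \cite[Theorem 5.2]{G17}.

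\begin{thm}[Convergence of DDP with cut selection]\label{main}
Assume {\rm(H1)} and {\rm(H2$'$)}. Let $K$ be an infinite set of iterations along
which $x^k$ converges to $x^*=(x_1^*,\dots,x_T^*)$, and put $x_0^*=x_0$.
\begin{itemize}
\item[(i)] For every $k\ge1$,
\[
\Q_{T+1}^k(x_T^k)=\Q_{T+1}(x_T^k),\qquad
\Q_T^k(x_{T-1}^k)=\uQ_T^k(x_{T-1}^k)=\Q_T(x_{T-1}^k),
\]
and for $t=2,\dots,T$,
\[
\lim_{k\in K}\Q_t^k(x_{t-1}^k)=\lim_{k\in K}\uQ_t^k(x_{t-1}^k)=\Q_t(x_{t-1}^*).
\]
\item[(ii)] The point $x^*$ solves \eqref{pb}. Both $\uQ_1^k(x_0)$ and
$\max_{\ell\le k}\uQ_1^\ell(x_0)$ tend to $\Q_1(x_0)$ as $k\to\infty$ through all
integers.
\end{itemize}
\end{thm}

\begin{proof}
Taking limits along $K$, we show for $t=T+1,T,\dots,1$ that
\begin{equation}\label{claim}
\theta_t^k\to\Q_t(x_{t-1}^*).
\end{equation}
For $t=T+1$ both sides are zero. Let $t\le T$ and assume \eqref{claim} for $t+1$. For
large $k\in K$, let $j=j(k)$ be the element of $K$ that precedes $k$, and put
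\[
z^k=2x_t^j-x_t^k .
\]
Then $z^k\to x_t^*$. By the induction hypothesis and Lemma \ref{cont}, both
$\theta_{t+1}^j$ and $\Q_{t+1}(z^k)$ tend to the finite number $\Q_{t+1}(x_t^*)$. In
particular they are finite for large $k$. Now $j\le k-1$, and $x_t^j$ is the midpoint
of $x_t^k$ and $z^k$. So (H2$'$), the convexity of $\Q_{t+1}^{k-1}$ and \eqref{valid}
give
\begin{equation}\label{mid}
2\theta_{t+1}^j\ \le\ 2\Q_{t+1}^{k-1}(x_t^j)\ \le\ \Q_{t+1}^{k-1}(x_t^k)+\Q_{t+1}(z^k).
\end{equation}
Hence $\liminf\Q_{t+1}^{k-1}(x_t^k)\ge\Q_{t+1}(x_t^*)$, and therefore
\begin{equation}\label{chain}
\Q_t(x_{t-1}^*)\ \le\ \varphi_t(x_t^*,x_{t-1}^*)+\Q_{t+1}(x_t^*)\ \le\
\liminf\theta_t^k\ \le\ \limsup\theta_t^k\ \le\ \Q_t(x_{t-1}^*).
\end{equation}
Here the first inequality is \eqref{dp}. The second uses \eqref{theta} and the lower
semicontinuity of $\varphi_t$. The last uses $\theta_t^k\le\Q_t(x_{t-1}^k)$ and Lemma
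\ref{cont}. Thus equality holds throughout \eqref{chain}, which proves \eqref{claim}.

(i) The first identity reads $0=0$. For $t=2,\dots,T$, (H2$'$) and \eqref{valid} give
\[
\uQ_t^k(x_{t-1}^k)=\theta_t^k\le\Q_t^k(x_{t-1}^k)\le\Q_t(x_{t-1}^k).
\]
Both ends tend to $\Q_t(x_{t-1}^*)$. For $t=T$ they are equal, since $\uQ_T^k=\Q_T$.

(ii) Summing the first equality in \eqref{chain} over $t$ gives
$\sum_t\varphi_t(x_t^*,x_{t-1}^*)=\Q_1(x_0)<+\infty$, so $x^*$ is feasible and
optimal. By compactness, every subsequence of $(x^k)$ has a convergent subsequence,
and along it $\theta_1^k\to\Q_1(x_0)$ by \eqref{claim}. Hence the whole sequence
$\theta_1^k=\uQ_1^k(x_0)$ tends to $\Q_1(x_0)$. Its running maximum lies between
$\theta_1^k$ and $\Q_1(x_0)$, so it has the same limit.
\end{proof}

\section{Convergence analysis for linear constraints}\label{linear}

After Theorem 5.2 of \cite{G17} it is remarked that, at a stage with linear
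constraints, feasibility is needed only from $\X_{t-1}$ and not from
$\X_{t-1}^\varepsilon$. A trial point may then lie on the boundary of
$\operatorname{dom}\uQ_t^k$. Any outward normal can be added to a subgradient there,
so the slopes $\beta_t^k$ need not be bounded. Our proof is unaffected by this. We
replace (H1)-(d) by:

\medskip
\noindent(d$^*$) There is a polytope $P_{t-1}\supset\X_{t-1}$ such that
$\varphi_t(\cdot,y)\not\equiv+\infty$ for all $y\in P_{t-1}$.
\medskip

\noindent This holds at stage $t$ in each of the following cases.
\begin{enumerate}
\item (H1)-(d) holds. Cover $\X_{t-1}$ by finitely many cubes contained in
$\X_{t-1}^\varepsilon$ and take their convex hull.
\item $\X_{t-1}$ is a polytope, $f_t$ is finite on $\X_t\times\X_{t-1}$, and some point
is feasible from each $y\in\X_{t-1}$. Take $P_{t-1}=\X_{t-1}$.
\item $\X_t$ is a polytope, $g_t$ is absent, $f_t$ is finite on
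$\X_t\times\X_{t-1}^\varepsilon$, and some point is feasible from each
$y\in\X_{t-1}$. Intersect the polytope of the first case with the polyhedron
$\{y: b_t-B_ty\in A_t\X_t\}$.
\end{enumerate}

\begin{prop}\label{poly}
Theorem \ref{main} holds with {\rm(d$^*$)} in place of {\rm(H1)-(d)}, for every run in
which the subgradients $\beta_t^k$ exist.
\end{prop}

For linear programs they always exist, since a proper polyhedral convex function is
subdifferentiable throughout its domain \cite[Theorem 23.10]{Roc}.

\begin{proof}
The value $\Q_t(x_{t-1})$ is the minimum of $\sum_{s\ge t}\varphi_s(x_s,x_{s-1})$ over
the compact set $\X_t\times\dots\times\X_T$. So $\Q_t$ is convex, never $-\infty$, and
finite on $P_{t-1}$ by (d$^*$). A finite convex function on a polytope is upper
semicontinuous relative to that polytope \cite[Theorems 10.2 and 20.5]{Roc}. The proof
of Theorem \ref{main} needs continuity only in the form
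\[
\limsup\Q_t(x_{t-1}^k)\le\Q_t(x_{t-1}^*),\qquad
\limsup\Q_{t+1}(z^k)\le\Q_{t+1}(x_t^*).
\]
It is therefore enough, for $t<T$ and large $k\in K$, to find $j=j(k)\in K$ with
$j<k$, $j(k)\to\infty$ and $2x_t^j-x_t^k\in P_t$.

Write $P_t=\{x: s_i(x)\ge0,\ i=1,\dots,m\}$ with $s_i$ affine. Call $j\in K$
\emph{admissible for} $k$ if $j<k$ and $s_i(x_t^k)\le2s_i(x_t^j)$ for all $i$; the
latter condition says that $2x_t^j-x_t^k\in P_t$. Split $K$ into finitely many classes
according to the set $\{i:s_i(x_t^k)=0\}$. For all large $j\in K$, we have
$s_i(x_t^*)<2s_i(x_t^j)$ whenever $s_i(x_t^j)>0$. Each such $j$ is thus admissible for
all sufficiently large $k$ in its class. Every large $k\in K$ lies in an infinite
class, so the largest $j$ admissible for $k$ eventually exists and tends to infinity.
\end{proof}

\begin{rem}
The polytope in (d$^*$) cannot be replaced by an arbitrary compact convex set. Take
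$T=2$, $\X_1=\mathbb{B}_3$, $\X_2=\{0\}$, $f_1=0$, and no other constraints. Let
$f_2(x,y)$ be $0$ for $y\in\mathbb{B}_3$ and $+\infty$ otherwise. The optimal value is
$0$. Keep all cuts. Let $x_1^1=\beta_2^1=(1,0,0)$ and $x_1^2=\beta_2^2=(-1,0,0)$, so
that $\Q_2^2(y)=|y_1|-1$. For $k\ge3$ let
\[
x_1^k=\big(0,\cos\tfrac1k,\sin\tfrac1k\big),\qquad
\beta_2^k=x_1^k\big/\big(1-\cos\tfrac1{k(k+1)}\big).
\]
Every earlier cut is at most $-1$ at $x_1^k$. So $x_1^k$ minimizes $\Q_2^{k-1}$, and
the lower bound stays at $-1$.

Condition (H1)-(d$'$) of \cite{G17} is printed with $f_t$ finite on
$\X_t^\varepsilon\times\X_{t-1}$, which this example satisfies. When $\X_{t-1}$ is not
a polytope, that condition should be read with $\X_t\times\X_{t-1}^\varepsilon$, as in
case (3).
\end{rem}

\begin{rem}
Suppose a run produces only finitely many distinct trajectories. Then for large $k$ the
trajectory $x^k$ recurs infinitely often, so it is an accumulation point, and it is
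optimal by Proposition \ref{poly}. This can replace the two inductions that prove
optimality in the finite convergence theorem for linear programs
\cite[Theorem 6.1]{G17}. We do not revisit the vertex counting in that theorem.
\end{rem}

\section{Conclusion}

The convergence of DDP with cut selection follows from three properties of the models:
they are convex, they lie below the cost-to-go functions, and they keep the height of
each cut at its own trial point. Inequality \eqref{mid} combines the three, and the
chain \eqref{chain} then gives the limit values together with the optimality of the
limit trajectory. No estimate on the slopes of the cuts is involved.

\begin{thebibliography}{99}

\bibitem{ACT} M. Akian, J.-P. Chancelier and B. Tran, A stochastic algorithm for
deterministic multistage optimization problems, arXiv:1810.12870.

\bibitem{BGLM} P. Barros, V. Guigues, J. Liang and R.~D.~C. Monteiro, Dimension-free
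complexity guarantees for dual dynamic programming, arXiv:2606.10203, 2026.

\bibitem{MPF} V.~L. de Matos, A.~B. Philpott and E.~C. Finardi, Improving the
performance of stochastic dual dynamic programming, \emph{J. Comput. Appl. Math.} 290
(2015), 196--208.

\bibitem{FL} M. Forcier and V. Lecl\`ere, Trajectory following dynamic programming
algorithms without finite support assumptions, \emph{J. Convex Anal.} 30 (2023).

\bibitem{GLP} P. Girardeau, V. Lecl\`ere and A.~B. Philpott, On the convergence of
decomposition methods for multistage stochastic convex programs, \emph{Math. Oper.
Res.} 40 (2015), 130--145.

\bibitem{G16} V. Guigues, Convergence analysis of sampling-based decomposition methods
for risk-averse multistage stochastic convex programs, \emph{SIAM J. Optim.} 26
(2016), 2468--2494. Numbering as in arXiv:1408.4439.

\bibitem{G17} V. Guigues, Dual Dynamic Programming with cut selection: convergence
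proof and numerical experiments, \emph{European J. Oper. Res.} 258 (2017), 47--57.
Numbering and wording as in arXiv:1705.08941.

\bibitem{GB} V. Guigues and M. Bandarra, Single cut and multicut SDDP with cut
selection for multistage stochastic linear programs: convergence proof and numerical
experiments, arXiv:1902.06757.

\bibitem{GM} V. Guigues and R.~D.~C. Monteiro, Stochastic Dynamic Cutting Plane for
multistage stochastic convex programs, arXiv:1912.11946.

\bibitem{Kel} J.~E. Kelley, Jr., The cutting-plane method for solving convex programs,
\emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.

\bibitem{Lan} G. Lan, Complexity of stochastic dual dynamic programming,
arXiv:1912.07702.

\bibitem{Lec} V. Lecl\`ere, SDDP has polynomial iteration complexity in the horizon,
arXiv:2610.12713, 2026.

\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto, Multi-stage stochastic
optimization applied to energy planning, \emph{Math. Program.} 52 (1991), 359--375.

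\bibitem{PAA} L. Pfeiffer, R. Apparigliato and S. Auchapt, Two methods of pruning
Benders' cuts and their application to the management of a gas portfolio, INRIA
Research Report 8133, 2012.

\bibitem{RV} A.~W. Roberts and D.~E. Varberg, Another proof that convex functions are
locally Lipschitz, \emph{Amer. Math. Monthly} 81 (1974), 1014--1016.

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.

\end{thebibliography}

\end{document}
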